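# On the smallest semidefinite representations of matrix powers and weighted matrix geometric means

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p=\alpha/\beta\in(0,1)$ be a reduced fraction and let $n=\lceil\log_2\beta\rceil$. Sagnol showed that the weighted geometric mean $B\,\sharp_p A$ of two real positive definite $m\times m$ matrices is the largest solution of a system of $O(n)$ linear matrix inequalities that is affine in $A$ and $B$. We determine how small such a system can be, with no assumption on its form. The least number of auxiliary scalar variables is $(n-1)m(m+1)/2$. If all inequalities have size at most $2m$, their least number is $n$. The least total size is $m(n+1)$ for even $\beta$ and $m(n+2)$ for odd $\beta$. For the power $X^p$ the first two values are the same, and the third is correct up to an additive term $m-1$.

Traces behave differently. For $p=2^{-n}$, $n\ge m^3$, and spectra confined to a fixed compact interval of $(0,\infty)$, the smallest representation of $\operatorname{trace}X^p$ has size $(mn)^{1/2+o(1)}$, whereas every Kronecker lift of a scalar representation has size $\Omega(m\sqrt n)$.

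**Keywords:** semidefinite representability, matrix geometric mean, extension complexity, mediated sets

**AMS Classification:** 90C22, 47A64, 14P10

## 1 Introduction

This article is about the cost of describing a function of symmetric matrices by linear matrix inequalities (LMIs). We write $\mathbb S_m$ for the real symmetric $m\times m$ matrices, $\mathbb S_m^{++}$ for the positive definite ones, and $\mathbb S_m^I$ for those with spectrum in an interval $I$. For a reduced fraction $p=\alpha/\beta\in(0,1)$ we put

$$
n=\lceil\log_2\beta\rceil,\qquad
\nu=\begin{cases}n+1&\text{if $\beta$ is even,}\\ n+2&\text{if $\beta$ is odd,}\end{cases}
\qquad \mu=\frac{m(m+1)}2 .
$$

Sagnol [17] proved that a semidefinite representation (SDR) of a scalar function $f$ becomes one of $\operatorname{trace}f(X)$ when its scalars are replaced by $m\times m$ blocks. We call this operation the *Kronecker lift*. For a suitable representation of $x^p$, he proved that the lift also describes the matrix

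$$
B\,\sharp_p A=B^{1/2}(B^{-1/2}AB^{-1/2})^pB^{1/2},
$$

as its largest solution in the Löwner order. Related constructions are due to Helton, Nie and Semko [12] and to Fawzi and Saunderson [10]. The most economical one that we know is Wang's [19, Theorem 37]. It uses $n$ LMIs of size $2m$, as the scalar construction of [13] does for $m=1$.

The known lower bounds leave a wide gap. Those in [19] concern scalar second-order cone systems of a prescribed form. For arbitrary representations, the algebraic degree bound of Fawzi and Safey El Din [9] gives size $\Omega(\sqrt n)$ for $x^p$. The superadditivity of positive semidefinite rank on block triangular matrices [8] raises this to $\Omega(m\sqrt n)$ for $B\,\sharp_pA$. The methods of Fawzi [7], Averkov [2] and Saunderson [18] bound the size of the largest LMI, rather than the number of LMIs or of variables.

Our main result, Theorem 4.1, closes this gap for every $m$ and every rational $p\in(0,1)$.

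| Cost of $B\,\sharp_pA$ | Bound in [17], $n\ge2$ | From [19] | Exact minimum |
|---|---|---|---|
| Number of LMIs, all of size $\le 2m$ | $2(n-1)$ | $n$ | $n$ |
| Auxiliary scalar variables | $(2n-3)\mu$ | $(n-1)\mu$ | $(n-1)\mu$ |
| Total size | $4(n-1)m$ | $2nm$ | $\nu m$ |

The table refers to systems whose largest solution is $B\,\sharp_pA$. One more matrix variable and one more LMI of size $m$ give the whole hypograph. The lower bounds allow arbitrary real coefficients, chosen separately for each $m$. The bound on variables holds however many LMIs are used and however large they are.

The proof degenerates an arbitrary representation into one whose rows carry exponents. These exponents form a mediated set in the sense of Reznick [15], so there are many of them. An incidence argument then shows that each positive exponent costs $m$ rows and $\mu$ variables. A related argument gives a converse to the Kronecker lift for a general function $f$ (Theorem 3.1): the size of *each* LMI in a representation of the matrix perspective of $f$ can be divided by $m$ to give a representation of $f$.

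Traces of powers give the $\Phi_p$-criteria of optimal experimental design, which motivated [17]. Section 5 shows that the converse fails for traces: on a compact spectral interval, the best Kronecker lift can be beaten by a factor $m^{1/2-o(1)}$. This saving is asymptotic, and we make no claim about running times.

## 2 Preliminaries

A *system* consists of LMIs

$$
L_j(\xi,T,y)\succeq0,\qquad j=1,\dots,k,
$$

and possibly of affine equations, which are not counted. Here $L_j$ is an affine map with values in $\mathbb S_{N_j}$, and $y\in\mathbb R^d$ is the vector of auxiliary variables. The *size* of the system is $\sum_jN_j$. A scalar inequality is an LMI of size one. The system is an SDR of the projection of its feasible set to the variables $(\xi,T)$.

**Definition 2.1** (Extremal representation). Let $\mathcal D$ be an open set and $F:\mathcal D\to\mathbb S_m$. A system is an *extremal representation* of $F$ if, for every $\xi\in\mathcal D$,

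$$
F(\xi)=\max_{\preceq}\{T\in\mathbb S_m:\ (\xi,T,y)\text{ is feasible for some }y\}.
$$

An SDR of the hypograph $\{T\preceq F(\xi)\}$ is an extremal representation, so our lower bounds apply to it. We shall use Ando's theorem [1]: if $P,Q\succ0$, then $P\,\sharp_{1/2}Q$ is the largest symmetric $Y$ with $\begin{pmatrix}P&Y\\Y&Q\end{pmatrix}\succeq0$.

The first lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas [11].

**Lemma 2.2.** *Let $s(\xi,T)$ be an affine function that is nonnegative at all feasible points with $\xi\in\mathcal D$ and vanishes at one of them. Then there are matrices $Z_j\succeq0$ such that $s=\sum_j\operatorname{trace}(Z_jL_j)$ at every feasible point.*

*Proof.* Since $\mathcal D$ is open, the given zero is a local minimum of $s$ on the convex feasible set. Hence it is a global minimum. Let $w_0$ be in the relative interior of the feasible set. Then $\ker L_j(w_0)\subseteq\ker L_j(w)$ for all feasible $w$. Restrict the variables to the affine hull of the feasible set, and compress $L_j$ to the range of $L_j(w_0)$. The resulting system is strictly feasible and has the same feasible set. Conic duality provides multipliers, which we extend by zero. $\square$

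We use the following standard facts about semialgebraic functions [5].

- A semialgebraic family of nonempty sets has a semialgebraic selection. In particular, auxiliary variables and the multipliers of Lemma 2.2 can be chosen as semialgebraic functions of parameters.
- A semialgebraic function on an open set is analytic on a dense open subset.
- If a semialgebraic function stays bounded as one variable tends to $0^+$, it has a limit, which is semialgebraic in the other variables.

We also use Puiseux's theorem with parameters [14]. Given finitely many semialgebraic functions of $v\in\mathbb R^m\setminus\{0\}$ and $x>0$, there are a nonempty connected open set $V$ and an integer $q\ge1$ such that each function has a convergent expansion $\sum_{i\ge i_0}g_i(v)x^{i/q}$ for $v\in V$ and small $x$. The coefficients $g_i$ are analytic on $V$.

Call a pair $(\Lambda,V)$ of nonempty connected open subsets of $\mathbb R^m\setminus\{0\}$ *admissible* if $m=1$, or if every $\ell\in\Lambda$ is orthogonal to some $v\in V$. For $m\ge2$ and given $V$, the nonzero vectors $\ell$ with this property form a nonempty open set. We can therefore choose $\Lambda$ so that finitely many prescribed semialgebraic functions of $\ell$ are analytic on it.

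The *rank* of a function $K:\Lambda\times V\to\mathbb R$ is the dimension of the span of the functions $K(\ell,\cdot)$. Equivalently, it is the supremum of the ranks of the finite matrices $(K(\ell_i,v_j))$.

**Lemma 2.3.** *Let $(\Lambda,V)$ be admissible. Let $K$ be analytic and not identically zero on $\Lambda\times V$, and suppose that $K(\ell,v)=0$ whenever $\ell^Tv=0$. Then $\operatorname{rank}K\ge m$. If moreover $K\ge0$, then $\operatorname{rank}K\ge\mu$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Near a point of the smooth hypersurface $\ell^Tv=0$, write $K=(\ell^Tv)^eu$, where $e\ge1$ and the analytic function $u$ does not vanish identically on the hypersurface. Choose a point $(\ell_0,v_0)$ of the hypersurface with $u(\ell_0,v_0)\neq0$. If $K\ge0$, then $e$ is even.

Use dual bases for $v$ and $\ell$ in which $v_0=(1,0,\dots,0)$ and $\ell_0=(0,1,0,\dots,0)$. For $s,t\in\mathbb R$ and $\zeta,\eta\in\mathbb R^{m-2}$,

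$$
\lim_{\varepsilon\to0}\varepsilon^{-2e}K\big((\varepsilon^2t,1,\varepsilon\eta),(1,\varepsilon^2s,\varepsilon\zeta)\big)
=u(\ell_0,v_0)\,(s+t+\eta^T\zeta)^e .
$$

As $(t,\eta)$ varies, the right side spans all polynomials in $(s,\zeta)$ of degree at most $e$. Rank cannot increase in a pointwise limit, so $\operatorname{rank}K\ge\binom{m-1+e}{e}$. This is at least $m$ for $e\ge1$ and at least $\mu$ for $e\ge2$. $\square$

## 3 A converse to the Kronecker lift

Let $f$ be a differentiable concave function on an open interval $I$. Its matrix perspective

$$
\mathcal P_f(A,B)=B^{1/2}f(B^{-1/2}AB^{-1/2})B^{1/2}
$$

is defined when $B\in\mathbb S_m^{++}$ and $B^{-1/2}AB^{-1/2}\in\mathbb S_m^I$. Every Kubo–Ando mean has this form.

**Theorem 3.1.** *If $\mathcal P_f$ has an extremal representation on $m\times m$ matrices with LMIs of sizes $N_1,\dots,N_k$, then $f$ has an extremal representation with LMIs of sizes $\lfloor N_1/m\rfloor,\dots,\lfloor N_k/m\rfloor$. LMIs of size zero are omitted.*

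*Proof.* We may assume $m\ge2$. The function $f$ is semialgebraic, because $f(x)I_m$ is the largest feasible $T$ at $(xI_m,I_m)$. Put

$$
\Delta(x,a)=f(a)+f'(a)(x-a)-f(x).
$$

For $\ell\ne0$ and $a\in I$, the affine function

$$
\ell^T\big(f(a)B+f'(a)(A-aB)-T\big)\ell
$$

is nonnegative when $T\preceq\mathcal P_f(A,B)$, and it vanishes at $(aI_m,I_m,f(a)I_m)$. Let $Z_j(\ell,a)$ be semialgebraic multipliers for it, as in Lemma 2.2.

Evaluate the system at $(xB,B,f(x)B)$, where $B=vv^T+\varepsilon I_m$, with semialgebraic auxiliary variables. Compress $L_j$ to the sum of the ranges of all the $Z_j(\ell,a)$. Some finite sum of these multipliers is positive definite on that space, and its inner product with $L_j$ stays bounded as $\varepsilon\to0$. Hence the compression converges to a semialgebraic matrix $K_j(v,x)\succeq0$, and

$$
(\ell^Tv)^2\Delta(x,a)=\sum_j\operatorname{trace}\big(Z_j(\ell,a)K_j(v,x)\big). \tag{1}
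$$

Let $P_j(v)$ be the orthogonal projector onto the sum over $x$ of the ranges of $K_j(v,x)$. Define $Q_j(\ell)$ from the matrices $Z_j(\ell,a)$ in the same way. These projectors are semialgebraic, and by (1),

$$
\ell^Tv=0\ \Longrightarrow\ Q_j(\ell)P_j(v)=0. \tag{2}
$$

Choose an admissible pair $(\Lambda,V)$ on which all of them are analytic. Let $\rho_j$ be the largest rank of $Q_j(\ell)P_j(v)$ on $\Lambda\times V$.

We claim that $m\rho_j\le N_j$. Suppose that $\rho_j$ is attained at $(\ell_0,v_0)$. For every $\ell$ near $\ell_0$ it is attained at $(\ell,v_0)$, and hence, by analyticity, for a dense set of $v\in V$. Choose a basis $u_1,\dots,u_{m-1}$ of $\ell_0^\perp$ inside $V$, and any $u_m\in V$. For $i=1,\dots,m$, make the following choices in turn:

- take $\ell_i$ near $\ell_0$ and orthogonal to $v_1,\dots,v_{i-1},u_i,\dots,u_{m-1}$;
- take $v_i$ near $u_i$ with $\operatorname{rank}Q_j(\ell_i)P_j(v_i)=\rho_j$.

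This is possible if each $v_i$ is sufficiently close to $u_i$. By (2), the block matrix $(Q_j(\ell_i)P_j(v_h))_{i,h}$ is block triangular, so its rank is at least $m\rho_j$. It factors through $\mathbb R^{N_j}$, which proves the claim.

Now fix $(\ell,v)\in\Lambda\times V$ with $\ell^Tv\ne0$. Write $Q_j(\ell)P_j(v)=E_jF_j^T$, where $E_j$ and $F_j$ have $\lfloor N_j/m\rfloor$ columns. Then (1) becomes

$$
\Delta(x,a)=\sum_j\operatorname{trace}\big(\tilde Z_j(a)\tilde K_j(x)\big),
\qquad
\tilde Z_j=\frac{E_j^TZ_jE_j}{(\ell^Tv)^2},\quad \tilde K_j=F_j^TK_jF_j .
$$

Consider the LMIs $W_j\succeq0$ together with the equations

$$
f(a)+f'(a)(x-a)-t=\sum_j\operatorname{trace}\big(\tilde Z_j(a)W_j\big)\qquad(a\in I).
$$

These equations define an affine subspace, so finitely many of them suffice. For $x\in I$, the value $t=f(x)$ is feasible with $W_j=\tilde K_j(x)$. The equation for $a=x$ shows that every feasible $t$ is at most $f(x)$. $\square$

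## 4 Smallest representations of $B\,\sharp_pA$

We keep the notation $p,n,\nu,\mu$ of the introduction, and we write $t_+=\max(t,0)$.

**Theorem 4.1.** *Let $m\ge1$ and let $p\in(0,1)$ be rational.*

*(a) Every extremal representation of $X\mapsto X^p$ on $\mathbb S_m^{++}$, with LMIs of sizes $N_1,\dots,N_k$ and $d$ auxiliary variables, satisfies*

$$
d\ge(n-1)\mu,\qquad
\sum_j\big(\lceil N_j/m\rceil-1\big)\ge n,\qquad
\sum_jN_j\ge(\nu-1)m+1 .
$$

*(b) Every extremal representation of $(A,B)\mapsto B\,\sharp_pA$ on $\mathbb S_m^{++}\times\mathbb S_m^{++}$ satisfies*

$$
d\ge(n-1)\mu,\qquad
\sum_j\big(\lfloor N_j/m\rfloor-1\big)_+\ge n,\qquad
\sum_j\lfloor N_j/m\rfloor\ge\nu .
$$

*(c) Both maps have an extremal representation with $n$ LMIs of size $2m$ and $(n-1)\mu$ auxiliary variables. Both also have one consisting of a single LMI of size $\nu m$.*

The construction and the lower bounds rest on the same combinatorial object, a blockwise version of the mediated sets of [15].

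**Definition 4.2.** Let $\Gamma_1,\dots,\Gamma_k$ be nonempty finite subsets of $[0,1]$ whose union $\Gamma$ contains $0$ and $1$. Put $M=(\Gamma\cup\{p\})\setminus\{0,1\}$. The family *mediates* $p$ if every $\gamma\in M$ is the midpoint of two points $\gamma^-<\gamma^+$ that lie in a common $\Gamma_j$.

**Proposition 4.3.** *Every family that mediates $p$ satisfies*

$$
|M|\ge n,\qquad \sum_j(|\Gamma_j|-1)\ge n,\qquad |\Gamma|\ge\nu .
$$

*Conversely, $p$ is mediated by a family of $n$ pairs with $|M|=n$, and also by a single set with $\nu$ elements.*

The proof is in the appendix. The next lemma turns a mediating family into a representation. For families of pairs, this is the construction of [17, 19].

**Lemma 4.4.** *Let $\Gamma_1,\dots,\Gamma_k$ mediate $p$. Put $Y_0=B$, $Y_1=A$ and $Y_p=T$, and let the other matrices $Y_\gamma\in\mathbb S_m$ below be auxiliary variables. Then*

$$
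\big(Y_{(\gamma+\gamma')/2}\big)_{\gamma,\gamma'\in\Gamma_j}\succeq0,\qquad j=1,\dots,k, \tag{3}
$$

*is an extremal representation of $B\,\sharp_pA$.*

*Proof.* Let $C=B^{-1/2}AB^{-1/2}$ and $G_\gamma=B\,\sharp_\gamma A$. We have

$$
G_{(\gamma+\gamma')/2}=(C^{\gamma/2}B^{1/2})^T(C^{\gamma'/2}B^{1/2}),
$$

so the choice $Y_\gamma=G_\gamma$ is feasible.

Take any feasible point. For $\gamma\in M\cup\{0,1\}$, let $c_\gamma$ be the least $c\ge1$ with $Y_\gamma\preceq cG_\gamma$. For $\gamma\in M$, a principal submatrix of (3) gives

$$
\begin{pmatrix}c_{\gamma^-}G_{\gamma^-}&Y_\gamma\\Y_\gamma&c_{\gamma^+}G_{\gamma^+}\end{pmatrix}\succeq0 .
$$

Since $G_{\gamma^-}\sharp_{1/2}G_{\gamma^+}=G_\gamma$, Ando's theorem yields $c_\gamma^2\le c_{\gamma^-}c_{\gamma^+}$. Suppose that $\max_\gamma c_\gamma>1$, and let $\gamma$ be the largest maximizer. Then $\gamma\in M$, because $c_0=c_1=1$. The inequality forces $\gamma^+$ to be a maximizer too, a contradiction. Hence $T\preceq G_p$. $\square$

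**Example 4.5.** For $p=3/5$, the construction in the appendix of [17] has total size $8m$. The relations

$$
\tfrac35=\tfrac12\big(\tfrac15+1\big),\qquad
\tfrac15=\tfrac12\big(0+\tfrac25\big),\qquad
\tfrac25=\tfrac12\big(\tfrac15+\tfrac35\big)
$$

give three LMIs of size $2m$ with two auxiliary matrices. The set $\{0,\frac15,\frac25,\frac35,1\}$ gives one LMI of size $5m$. By Theorem 4.1(b), the first system has the fewest auxiliary variables and the second has the least size. $\square$

*Proof of Theorem 4.1.* Part (c) follows from Proposition 4.3 and Lemma 4.4, with $B=I_m$ in the case of $X^p$.

Part (b) follows from (a). For the bound on $d$, set $B=I_m$. For the other two bounds, apply Theorem 3.1 and then (a) with $m=1$.

It remains to prove (a). Fix an extremal representation of $X^p$.

*Step 1: test points and inequalities.* For $v\ne0$ and $x>0$, put

$$
\Pi_v=\frac{vv^T}{\|v\|^2},\qquad X(v,x)=x\Pi_v+x^2(I_m-\Pi_v),\qquad T(v,x)=X(v,x)^p .
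$$

Choose feasible auxiliary variables $y(v,x)$ semialgebraically. Let $L_j(v,x)$ be the resulting value of the $j$th LMI.

For $\ell\ne0$ and $\tau>0$, consider

$$
s_{\ell,\tau}(X,T)=\ell^T\big(p\tau^{-1}X+(1-p)I_m-\tau^{-p}T\big)\ell .
$$

By the arithmetic–geometric mean inequality, this is nonnegative when $T\preceq X^p$. It vanishes at $(\tau I_m,\tau^pI_m)$. Let $Z_j(\ell,\tau)$ be semialgebraic multipliers from Lemma 2.2. Evaluating at $x=\tau z$ gives, for all $\ell,v\neq0$ and $z>0$,

$$
\lim_{\tau\to0}\sum_j\big\|Z_j(\ell,\tau)^{1/2}L_j(v,\tau z)^{1/2}\big\|_F^2
=(1-p)\|\ell\|^2+(pz-z^p)\,\ell^T\Pi_v\ell . \tag{4}
$$

*Step 2: exponents of the rows.* Choose $V$ on which the entries of all the $L_j(v,x)^{1/2}$ have Puiseux expansions. For $h\in\mathbb R^{N_j}$, define the order of $h$ as the least exponent of $x$ whose coefficient in $h^TL_j^{1/2}$ is not identically zero on $V$. The order is infinite if there is no such exponent. Orders define a filtration of $\mathbb R^{N_j}$ by subspaces. Let the rows of the constant invertible matrix $R_j$ be a basis adapted to this filtration.

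Group the rows of $R_jL_j^{1/2}$ by order. For fixed $v\in V$, those of infinite order vanish for small $x$, and we discard them. The $r_{j,\gamma}$ rows of order $\gamma/2$ form a matrix

$$
x^{\gamma/2}\big(C_{j,\gamma}(v)+o(1)\big). \tag{5}
$$

Here $\gamma$ is rational and $C_{j,\gamma}$ is analytic. Since the basis is adapted, the rows of $C_{j,\gamma}$ are linearly independent over $\mathbb R$ as functions on $V$. Moreover,

$$
\sum_\gamma r_{j,\gamma}\le N_j. \tag{6}
$$

*Step 3: passage to the limit.* Split the columns of $Z_j(\ell,\tau)^{1/2}R_j^{-1}$ in the same way, and write the block of order $\gamma/2$ as $\tau^{-\gamma/2}H_{j,\gamma}(\ell,\tau)$. For fixed $v\in V$ and $z>0$, as $\tau\to0$,

$$
Z_j(\ell,\tau)^{1/2}L_j(v,\tau z)^{1/2}
=\sum_\gamma H_{j,\gamma}(\ell,\tau)\,z^{\gamma/2}\big(C_{j,\gamma}(v)+o(1)\big). \tag{7}
$$

For fixed $j$, the rows of all the matrices $z^{\gamma/2}C_{j,\gamma}(v)$ are linearly independent functions of $(v,z)$. Their values at finitely many suitable points, placed side by side, therefore form a matrix of full row rank. The perturbed matrix in (7) then has a right inverse that stays bounded as $\tau\to0$. The left side of (7) is bounded at these points, by (4). Hence each $H_{j,\gamma}(\ell,\tau)$ is bounded, and it converges to a semialgebraic limit $H_{j,\gamma}(\ell)$.

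Choose $\Lambda$ so that $(\Lambda,V)$ is admissible and these limits are analytic on $\Lambda$. Put $\Theta_{j,\gamma}(\ell,v)=H_{j,\gamma}(\ell)C_{j,\gamma}(v)$. On $\Lambda\times V$, for all $z>0$, we obtain

$$
\sum_j\Big\|\sum_\gamma z^{\gamma/2}\,\Theta_{j,\gamma}(\ell,v)\Big\|_F^2
=(1-p)\|\ell\|^2+(pz-z^p)\,\ell^T\Pi_v\ell . \tag{8}
$$

*Step 4: the exponents mediate $p$.* In a sum of squares such as (8), the least and the greatest exponent cannot cancel. If $\ell^Tv=0$, the right side does not depend on $z$. Thus

$$
\ell^Tv=0,\ \gamma\ne0\ \Longrightarrow\ \Theta_{j,\gamma}(\ell,v)=0. \tag{9}
$$

Now fix $(\ell_*,v_*)\in\Lambda\times V$ with $\ell_*^Tv_*\ne0$, and put

$$
\Gamma_j=\{\gamma:\Theta_{j,\gamma}(\ell_*,v_*)\ne0\},\qquad
\Gamma=\bigcup_j\Gamma_j,\qquad M=(\Gamma\cup\{p\})\setminus\{0,1\}.
$$

The same observation gives $\min\Gamma=0$ and $\max\Gamma=1$.

For $\gamma\in M$, compare the coefficients of $z^\gamma$ in (8) at $(\ell_*,v_*)$. On the left we have $\sum_j\|\Theta_{j,\gamma}\|_F^2$, plus cross terms $\langle\Theta_{j,\gamma'},\Theta_{j,\gamma''}\rangle$ with $\gamma'\ne\gamma''$ and $\gamma'+\gamma''=2\gamma$. If $\gamma\ne p$, the sum of squares is positive and the coefficient on the right is zero. If $\gamma=p$, the coefficient on the right is negative. In both cases some cross term is nonzero. So the nonempty sets $\Gamma_j$ mediate $p$.

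*Step 5: counting rows.* Let $\gamma\in\Gamma_j\setminus\{0\}$. Some entry of $\Theta_{j,\gamma}$ is a nonzero analytic function of $(\ell,v)$, and its rank is at most $r_{j,\gamma}$. By (9) and Lemma 2.3, $r_{j,\gamma}\ge m$. Also $r_{j,0}\ge1$ if $0\in\Gamma_j$. From (6) we conclude that

$$
|\Gamma_j|\le\lceil N_j/m\rceil,\qquad \sum_jN_j\ge(|\Gamma|-1)m+1 .
$$

Proposition 4.3 now gives the second and third inequalities of (a).

*Step 6: counting variables.* Let $\mathcal E$ be the space of functions of $(v,x)$ spanned by $1$ and the entries of $X(v,x)$, $T(v,x)$ and $y(v,x)$. Then $\dim\mathcal E\le1+2\mu+d$, and $\mathcal E$ contains every entry of every $L_j(v,x)$.

Let $\mathcal F_\gamma$ consist of those $e\in\mathcal E$ for which $x^{-\gamma}e(v,x)$ converges as $x\to0$, for every $v\in V$. Let $\mathcal E_\gamma$ be the space of the limits. If $\gamma'>\gamma$, then $\mathcal F_{\gamma'}$ lies in the kernel of the limit map $\mathcal F_\gamma\to\mathcal E_\gamma$. Therefore

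$$
\sum_\gamma\dim\mathcal E_\gamma\le\dim\mathcal E .
$$

The space $\mathcal E_0$ contains the constants. The spaces $\mathcal E_1$ and $\mathcal E_p$ contain the entries of $\Pi_v$, so each has dimension at least $\mu$.

Finally, let $\gamma\in\Gamma_j\setminus\{0\}$. The Gram matrix of the rows (5) is a submatrix of $R_jL_jR_j^T$. Hence the entries of $C_{j,\gamma}C_{j,\gamma}^T$ belong to $\mathcal E_\gamma$, and so does $\|\Theta_{j,\gamma}(\ell,\cdot)\|_F^2$ for every $\ell$. By (9), the second part of Lemma 2.3 applies to $\|\Theta_{j,\gamma}\|_F^2$. It gives $\dim\mathcal E_\gamma\ge\mu$.

Adding these dimensions, we find

$$
1+(|M|+1)\mu\le1+2\mu+d .
$$

Since $|M|\ge n$, this yields $d\ge(n-1)\mu$. $\square$

**Remark 4.6.** The theorem also covers intermediate block sizes. If all LMIs have size at most $bm$, for an integer $b\ge2$, then at least $\lceil n/(b-1)\rceil$ of them are needed. For $\beta=2^n$ this is attained up to one LMI. Indeed, iterating $\gamma\mapsto2\gamma\bmod1$ from $p$ gives $n$ mediating pairs, each of which contains $0$ or $1$. Merge pairs with a common endpoint $0$ or $1$, in groups of at most $b-1$, and apply Lemma 4.4.

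## 5 A shorter representation of a trace

We now show that Theorem 3.1 has no analogue for traces. Fix a compact interval $I\subset(0,\infty)$ with nonempty interior. Implied constants may depend on $I$.

**Theorem 5.1.** *Let $p=2^{-n}$, and let $N(m,n)$ be the least size of an SDR of*

$$
\{(X,t)\in\mathbb S_m^I\times\mathbb R:\ t\le\operatorname{trace}X^p\}.
$$

*There is a constant $c>0$ such that, for all $m\ge1$ and $n\ge2$,*

$$
c\sqrt{mn}\ \le\ N(m,n)\ \le\ O(m^2+m\log n)+\sqrt{mn}\;e^{O(\sqrt{\log(mn)})}.
$$

*In particular, $N(m,n)=(mn)^{1/2+o(1)}$ as $n\to\infty$ with $n\ge m^3$.*

The construction replaces many quadratic inequalities by a weaker condition that is much cheaper to express. The arrangement of indices in the next lemma is that of Ruzsa and Szemerédi [16]. Progression-free sets are used in a similar way in fast matrix multiplication [6].

**Lemma 5.2.** *For every $R\ge1$ there is a system in the variables $a,s\in\mathbb R^R$, of size $O\big(\sqrt R\,e^{O(\sqrt{\log R})}\big)$, with the following properties. Put $e_i=s_i-a_i^2$.*

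1. *Every point with $e=0$ is feasible.*
2. *Every feasible point satisfies $\sum_iw_ie_i\ge0$ for all weights $w$ with $\max_i|w_i-1|\le1/R$.*

*Proof.* By Behrend's theorem [3], the set $\{1,\dots,q\}$ has a subset $D$ with no nontrivial three-term arithmetic progression and with $|D|\ge qe^{-O(\sqrt{\log q})}$. We can thus choose $q$ of the announced order with $q|D|\ge R$. Label the indices $i$ by distinct pairs $(b,\delta)\in\{1,\dots,q\}\times D$.

Form a matrix $Y$ with $q$ columns, $2q$ upper rows and $3q$ lower rows. For $i=(b,\delta)$, place $a_i$ in column $b$, once in upper row $b+\delta$ and once in lower row $b+2\delta$. All other entries are zero. Let $\pi(i)$ denote this pair of rows.

Suppose that a column $b'$ has an entry in both rows of $\pi(i)$. Then $b'+\delta'=b+\delta$ and $b'+2\delta''=b+2\delta$ for some $\delta',\delta''\in D$. This gives $\delta+\delta'=2\delta''$, so $\delta=\delta'=\delta''$ and $b'=b$. Consequently

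$$
(YY^T)_{\pi(i)}=a_i^2,\qquad \operatorname{trace}YY^T=2\sum_ia_i^2 .
$$

With an auxiliary matrix $W\in\mathbb S_{5q}$, impose

$$
\begin{pmatrix}W&Y\\Y^T&I_q\end{pmatrix}\succeq0,\qquad
W_{\pi(i)}=s_i\ \text{ for all } i,\qquad
\operatorname{trace}W=2\sum_is_i .
$$

This system has size $6q$. If $e=0$, it is satisfied by $W=YY^T$.

At any feasible point, the matrix $W-YY^T\succeq0$ has trace $2\sum_he_h$ and has $e_i$ as an off-diagonal entry. Thus $|e_i|\le\sum_he_h$ for all $i$, and

$$
\sum_iw_ie_i\ge\sum_ie_i-\frac1R\sum_i|e_i|\ge0 .\qquad\square
$$

*Proof of Theorem 5.1.* We first represent $t\le\sum_ix_i^p$ for $x\in I^m$. Choose $\kappa\ge1$ with $|\ln x|\le\kappa$ on $I$, and put

$$
k_0=\min\{n,\lceil\log_2(2\kappa mn)\rceil\}.
$$

Introduce variables $u_{i,k}$ for $1\le k\le n$. Set $u_{i,0}=x_i$ and

$$
e_{i,k}=2^k(u_{i,k-1}-u_{i,k}^2).
$$

Impose $x\in I^m$ and $t\le\sum_iu_{i,n}$. For $k\le k_0$, impose $e_{i,k}\ge0$ by an LMI of size two. If $k_0<n$, apply Lemma 5.2 to the remaining $R=m(n-k_0)$ pairs, with $a_{i,k}=2^{k/2}u_{i,k}$ and $s_{i,k}=2^ku_{i,k-1}$.

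Let $b_{i,k}=x_i^{2^{-k}}$. The choice $u=b$ makes all $e_{i,k}$ vanish, so every $t\le\sum_ix_i^p$ is feasible.

Conversely, take a feasible point. The inequality $u_{i,k}^2\ge2b_{i,k}u_{i,k}-b_{i,k}^2$ gives

$$
2^k\Big(\frac{u_{i,k-1}}{b_{i,k-1}}-1\Big)\ \ge\ 2^{k+1}\Big(\frac{u_{i,k}}{b_{i,k}}-1\Big)+\frac{e_{i,k}}{b_{i,k-1}} .
$$

Sum over $k$, multiply by $b_{i,n}$, and sum over $i$. The result is

$$
2^{n+1}\sum_i(x_i^p-u_{i,n})\ \ge\ \sum_{i,k}w_{i,k}e_{i,k},\qquad w_{i,k}=\frac{b_{i,n}}{b_{i,k-1}} .
$$

The terms with $k\le k_0$ are nonnegative. For $k>k_0$ we have $|\ln w_{i,k}|\le2^{-k_0}\kappa\le1/(2mn)$, so $|w_{i,k}-1|\le1/R$. By Lemma 5.2, these terms have a nonnegative sum. Hence $t\le\sum_ix_i^p$.

We pass to matrices as Ben-Tal and Nemirovski do [4, Proposition 4.2.1]. Require that $x_1\ge\dots\ge x_m$ and that $x$ majorize the eigenvalues of $X$. This takes $2(m-1)$ LMIs of size $m$, $O(m)$ scalar inequalities and one equation. It implies $X\in\mathbb S_m^I$ and, by concavity, $\sum_ix_i^p\le\operatorname{trace}X^p$. Equality holds when $x$ is the vector of eigenvalues. Adding the sizes gives the upper bound.

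For the lower bound we use the theorem of Fawzi and Safey El Din [9] in the following form: the boundary of a convex body with an SDR of size $N$ lies in an algebraic hypersurface of degree $2^{O(N^2)}$. Their statement concerns the boundary of the polar body. We apply it to the polar, which has an SDR of size at most $N+1$ by conic duality.

Restrict $X$ to be diagonal and add the inequality $t\ge0$. We obtain a convex body whose boundary contains the graph of $\sum_ix_i^{1/\beta}$ over $I^m$, where $\beta=2^n$. If a nonzero polynomial $P(x,t)$ vanishes on this graph, then

$$
P\Big(u_1^\beta,\dots,u_m^\beta,\sum_iu_i\Big)=0
$$

identically in $u\in\mathbb C^m$. Multiplying the $u_i$ independently by $\beta$th roots of unity shows that $P(x,\cdot)$ has $\beta^m$ distinct roots for generic $x$. So $\deg P\ge2^{mn}$, and $N(m,n)\ge c\sqrt{mn}$. $\square$

**Remark 5.3.** By the case $m=1$, every Kronecker lift of an SDR of $x^p$ on $I$ has size $\Omega(m\sqrt n)$. For $n=m^3$ this is $\Omega(m^{5/2})$, whereas $N(m,n)=m^{2+o(1)}$.

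The upper bound needs the restriction on the spectrum, since Theorem 4.1 gives size at least $n+1$ on $(0,\infty)$ already for $m=1$. We have not determined the order of the smallest SDR of $\operatorname{trace}X^p$ on the whole cone $\mathbb S_m^{++}$.

## Appendix

*Proof of Proposition 4.3.* For families of pairs the optimal count $n$ is known [13, 19], and the halving procedure below follows the idea of [13]. We need the bounds for blocks of any size, and we give the whole argument.

*Lower bounds.* For each $\gamma\in M$ fix $\gamma^-$ and $\gamma^+$. Write the equations $2\gamma-\gamma^--\gamma^+=0$ as an integer matrix $\hat Q$, with rows indexed by $M$ and columns indexed by $M\cup\{1\}$. The column of $0$ is omitted. Then $\hat Q$ annihilates the vector $(\gamma)_{\gamma\in M\cup\{1\}}$.

Let $Q$ be the square submatrix with columns in $M$. We have $Q=2(I-S)$, where $S$ is the transition matrix of the walk that moves from $\gamma$ to $\gamma^-$ or $\gamma^+$ with equal probabilities and is killed at $0$ and $1$. From any state, repeated moves to the right reach $1$. So $S$ has spectral radius less than one, and

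$$
0<\det Q=2^{|M|}\exp\Big(-\sum_{i\ge1}\frac{\operatorname{trace}S^i}{i}\Big)\le2^{|M|}.
$$

Let $g$ be the greatest common divisor of the maximal minors of $\hat Q$. By Cramer's rule, $p\det Q$ is such a minor up to sign. Therefore

$$
\beta g\ \text{ divides }\ \det Q. \tag{10}
$$

In particular $\beta\le2^{|M|}$, that is, $|M|\ge n$.

Put $\rho=\sum_j(|\Gamma_j|-1)$. If $\rho\ge|M|$, then $\rho\ge n$. Suppose that $\rho<|M|$. Modulo $2$, each row of $\hat Q$ is a vector of even weight supported on one $\Gamma_j$, with the coordinate of $0$ deleted. So $\hat Q$ has rank at most $\rho$ modulo $2$. At least $|M|-\rho$ of its invariant factors are then even, and $2^{|M|-\rho}$ divides $g$. By (10), $\beta\le2^\rho$, so again $\rho\ge n$.

If $p\in\Gamma$, then $|\Gamma|=|M|+2\ge\nu$. If $p\notin\Gamma$, then $|\Gamma|=|M|+1\ge n+1$, which suffices for even $\beta$. In this case the only nonzero entry in the column of $p$ is $2$, so $\det Q$ is even. For odd $\beta$ it follows that $2\beta$ divides $\det Q$. Hence $|M|\ge n+1$ and $|\Gamma|\ge n+2$.

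*Constructions.* Place the integer masses $\beta-\alpha$, $\alpha$ and $2^n-\beta$ at the points $0$, $1$ and $p$. The total mass is $2^n$ and the barycenter is $p$.

Repeat the following step $n$ times. At most three points carry mass and the total is even, so the number of odd masses is zero or two. If there are two, say $r\le r'$, remove mass $r$ from each of their points, add mass $2r$ at the midpoint, and record this pair of points. All masses are now even, and at most three points carry mass. Divide all masses by two.

The barycenter never changes, so the final unit mass sits at $p$. The initial distribution is not concentrated at one point. The step at which it first becomes concentrated therefore records a pair with midpoint $p$. Every point of a recorded pair is $0$, $1$, $p$ or an earlier midpoint. The least and the greatest of these points cannot be midpoints of recorded pairs, so they are $0$ and $1$.

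Thus the recorded pairs mediate $p$. There are at most $n$ of them, and so $|M|\le n$. By the lower bounds, both numbers equal $n$. In particular, $M$ is exactly the set of their midpoints.

The single set $M\cup\{0,1\}$ mediates $p$ and has $n+2$ elements, which settles the case of odd $\beta$. For $\beta=2$, take $\{0,1\}$. For even $\beta>2$, the number $p'=2p\bmod1$ has denominator $\beta/2$. The construction applied to $p'$ gives a set with $n+1$ elements that contains $0$, $1$ and $p'$. Since $p$ is the midpoint of $p'$ and one of $0$ and $1$, this set also mediates $p$. $\square$
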